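# SECOND ORDER CONDITIONS WITHOUT GAP OR CONSTRAINT QUALIFICATION FOR PROGRAMS WITH SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Necessary and sufficient multiplier conditions, with no gap between them, are proved for programs with a twice differentiable set function as objective and finitely many such inequality constraints on a finite atomless measure space. No constraint qualification is used, and the first derivatives need only be integrable. When the second derivatives are continuous kernels, possibly after a measurable change of variable, the exact quadratic growth constant is expressed by the second derivative of the Lagrangian and a curvature integral against limit measures. The formula is simplified for subanalytic data and evaluated for a regular switching surface.

## 1. Introduction

Given a finite atomless measure space $(X,\mathscr A,\mu)$ and real functions $F,G_1,\dots,G_m$ on $\mathscr A$, consider the program

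$$\text{Min } F(\Omega)\quad\text{subject to } G_i(\Omega)\le 0,\quad i=1,\dots,m. \tag{1}$$

Local minima are understood with respect to $\rho(\Omega,\Omega^*)=\mu(\Omega\triangle\Omega^*)$. Morris [13] gave the first order theory. Chou, Hsia and Lee [4] introduced second derivatives and stated a necessary condition (their Theorem 3) and a sufficient condition (their Theorem 5). These are far apart. The first concerns only directions on which the derivative of the Lagrangian vanishes, while the second asks for coercivity along all nearby feasible sets. The first also needs a correction, which is given in Section 3.

Later progress came from bang-bang control. Casas, Wachsmuth and Wachsmuth [1], [2] obtained sufficient conditions when the switching function $\varphi$ satisfies the structural assumption $\mu\{|\varphi|\le t\}\le Ct$. The closest work to ours is that of Christof and Wachsmuth [5]. They characterize quadratic growth on a general closed set by a curvature functional, defined as an infimum over feasible sequences. They evaluate it for pointwise bounds in $\mathbb R^d$ when $\varphi$ is $C^1$, has no critical zeros and satisfies a structural assumption. Extensions to other integrands and to measures are in [15] and [18]. Finitely many nonlinear constraints have been treated for controls with finitely many switching times [14], and under a polyhedricity hypothesis [16]. For particular elliptic problems see [3] and [17].

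This paper gives no-gap conditions for (1) in terms of the derivatives of the data, with no constraint qualification and no structural assumption. Theorem 1 assumes only twice differentiability in the sense of [4]. Theorem 2, the main result, assumes also that the second derivatives are continuous kernels in the sense of hypothesis (C) below. It identifies the curvature term for arbitrary integrable first derivatives and gives the exact growth constant. Its multipliers record both a Lagrange multiplier and the way that multiplier is approached. An example shows that this extra information is needed even when the problem is regular and the Lagrange multiplier is unique.

Several tools are borrowed. The maximum function and approximate multipliers come from Levitin, Milyutin and Osmolovskii [11] and Ioffe [10]. The description of curvature by conjugation is in the spirit of [18]. Our normalizing matrices are Auerbach bases, used much as matrix normalizations are used in limit theorems [9]. The compactification follows DiPerna and Majda [7], and limits of measures with a blow-up set occur in [12].

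Section 2 constructs the limit objects, which we call tangents. Section 3 proves the optimality conditions. Section 4 contains the example and two classes of data for which the conditions simplify.

## 2. Second derivatives and tangents

We assume $\mu(X)>0$ and identify sets that differ by a null set. We write $\|\cdot\|$ for the norm of $L_1(\mu)$, $|\cdot|$ for the $\ell_1$ norm of a vector of multipliers or of their coordinates, and $\mathbf 1=(1,\dots,1)$. Also $b_\pm=\max(\pm b,0)$ and $K(u,v)=\iint K(x,x')u(x)v(x')\,d\mu\,d\mu$.

DEFINITION 1 [4]. *A set function $G$ is twice differentiable at $\Omega^*$ if there are $DG\in L_1(\mu)$ and a symmetric $D^2G\in L_1(\mu\times\mu)$ such that, with $h=\chi_\Omega-\chi_{\Omega^*}$ and $\rho=\rho(\Omega,\Omega^*)\to0$,*
$$G(\Omega)=G(\Omega^*)+\langle DG,h\rangle+D^2G(h,h)+o(\rho^2),\qquad D^2G(h,h)=o(\rho).$$

The separability and $w^*$-continuity required in [4] will not be used.

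Throughout, $\Omega^*$ is feasible and $F,G_1,\dots,G_m$ are twice differentiable at $\Omega^*$. Put $G_0=F-F(\Omega^*)$, let $I=\{i\ge0:G_i(\Omega^*)=0\}$, and let $n$ be the number of elements of $I$. The other constraints hold near $\Omega^*$ by continuity, so from now on $i$ ranges over $I$. With $s=1-2\chi_{\Omega^*}$, set
$$a_i=s\,DG_i,\qquad K_i(x,x')=s(x)s(x')D^2G_i(x,x'),\qquad Q_i(u)=\langle a_i,u\rangle+K_i(u,u).$$
Then $G_i(\Omega^*\triangle E)=Q_i(\chi_E)+o(\mu(E)^2)$. Write $a=(a_i)$, $Q=(Q_i)$, $a_\lambda=\sum\lambda_ia_i$ and $K_\lambda=\sum\lambda_iK_i$, and let
$$U=\{u\in L_1(\mu):0\le u\le1\},\qquad \Delta=\{\lambda\in\mathbb R^n_+:|\lambda|=1\},\qquad \Lambda=\{\lambda\in\Delta:a_\lambda\ge0\text{ a.e.}\}.$$
Thus $\Lambda$ is the set of normalized Fritz John multipliers. The *growth constant* is
$$\kappa=\liminf_{\rho(\Omega,\Omega^*)\to0+}\ \frac{\max_iG_i(\Omega)}{\rho(\Omega,\Omega^*)^2}\in[-\infty,\infty].$$

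LEMMA 1. *For $u\in U$ and $\varepsilon>0$ there is $E\in\mathscr A$ with $\mu(E)=\|u\|$ and $|K_i(\chi_E,\chi_E)-K_i(u,u)|<\varepsilon$, $\langle a_i,\chi_E\rangle=\langle a_i,u\rangle$ for all $i$. Consequently*
$$\kappa=\liminf_{u\in U,\ \|u\|\to0+}\frac{\max_iQ_i(u)}{\|u\|^2},\qquad \omega(t):=\sup_{u\in U,\ \|u\|=t}\frac{\max_i|K_i(u,u)|}{t}\to0\quad(t\to0).$$

PROOF. Approximate the $K_i$ in $L_1(\mu\times\mu)$, to within $\varepsilon/3$, by kernels that are constant on products of cells of one finite partition of $X$. By Lyapunov's convexity theorem there is a set $E$ such that $\chi_E$ and $u$ have the same integrals against the $a_i$ and against the indicators of the cells. This set has the stated properties. The consequences follow from Definition 1. *Q.E.D.*

We say that $\Omega^*$ has *quadratic growth* if $G_0(\Omega)\ge\gamma\rho(\Omega,\Omega^*)^2$ for some $\gamma>0$ and all feasible $\Omega$ near $\Omega^*$. Following [13], $\Omega^*$ is *regular* if some $\Omega_1$ satisfies $G_j(\Omega^*)+\langle DG_j,\chi_{\Omega_1}-\chi_{\Omega^*}\rangle<0$ for $j=1,\dots,m$. The next lemma shows that the sign of $\kappa$ is exactly what two derivatives can tell about local minimality.

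LEMMA 2. (i) *If $\Omega^*$ is a local minimum, then $\kappa\ge0$. If $\kappa>0$, then $\Omega^*$ has quadratic growth.*

(ii) *If $\Omega^*$ is regular and has quadratic growth, then $\kappa>0$.*

(iii) *If $\kappa=0$, there are two programs with the same values and the same first and second derivatives at $\Omega^*$ as* (1), *such that $\Omega^*$ is a local minimum of one and not of the other.*

PROOF. Part (i) is immediate from the definition of $\kappa$.

For (ii), suppose $\kappa\le0$. Choose $u_k\in U$ with $t_k=\|u_k\|\to0$ and $\max_iQ_i(u_k)\le o(t_k^2)$. Put $E_1=\Omega_1\triangle\Omega^*$, fix $\varepsilon>0$, and let $v_k=u_k+\varepsilon t_k^2(\chi_{E_1}-u_k)\in U$. Since $a_i$ and $K_i$ are integrable,
$$Q_i(v_k)=Q_i(u_k)+\varepsilon t_k^2\bigl(\langle a_i,\chi_{E_1}\rangle+o(1)\bigr).$$
Here $\langle a_i,\chi_{E_1}\rangle<0$ for $i\ne0$. Lemma 1 therefore gives feasible sets at distance $t_k(1+o(1))$ from $\Omega^*$ on which $G_0\le\varepsilon(|\langle a_0,\chi_{E_1}\rangle|+1)t_k^2$. As $\varepsilon$ is arbitrary, quadratic growth fails.

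For (iii), add $(\max_jG_j)_-+\rho^3=o(\rho^2)$ to each $G_i$, the maximum being over $I$. This makes $\Omega^*$ a strict local minimum. For the other program, choose $\Omega_k$ at distinct distances $\rho_k\to0$ with $(\max_jG_j(\Omega_k))_+=o(\rho_k^2)$. Subtract $(\max_jG_j(\Omega_k))_++\rho_k^3$ from each $G_i(\Omega_k)$. Then the $\Omega_k$ are feasible and better than $\Omega^*$. *Q.E.D.*

For $t>0$ define the set of approximate multipliers
$$D_t=\Bigl\{\lambda\in\mathbb R^n_+:\ |\lambda|\le1,\ \int_X(a_\lambda+t)_-\,d\mu\le t^2\Bigr\}.$$
It is compact and convex, and it contains $\Lambda$ and all sufficiently small $\lambda\ge0$. It may become thin at different rates in different directions as $t\to0$. The next definition compensates for this.

DEFINITION 2. *A frame is a family of $n\times n$ matrices $A_t$, defined for small $t>0$, such that for some constant $c\ge1$ the columns of $A_t$ lie in $cD_t$ and $D_t\subset A_t[-c,c]^n$.*

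Frames always exist. Choose $n$ columns in $D_t$ that maximize the absolute value of the determinant; Cramer's rule then gives the inclusion with $c=1$. In any frame the matrices are invertible, nonnegative and bounded. Let $p_{i,t}\in\Delta$ be row $i$ of $A_t$ divided by its norm.

For the rest of this section we fix a frame and assume:

**(C)** *There are a compact metric space $Y$, a measurable map $\pi:X\to Y$ and continuous functions $\hat K_i$ on $Y\times Y$ with $K_i(x,x')=\hat K_i(\pi(x),\pi(x'))$ a.e.*

This holds if $X$ is a compact metric space with a Borel measure and the $D^2G_i$ are continuous: take $Y=X\times\{-1,1\}$ and $\pi(x)=(x,s(x))$. It also holds, for any $X$, if the $D^2G_i$ are uniform limits of finite sums of products of bounded measurable functions. In that case let $\pi$ list $s$ and the countably many factors, and let $Y$ be the closure of its range. Hypothesis (C) places no restriction on the first derivatives.

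For a finite measure $\nu$ on $Y$, put $q(\nu)=\bigl(\iint\hat K_i\,d\nu\,d\nu\bigr)_{i\in I}$. Let
$$W=\{(y,r,z)\in Y\times[0,\infty)\times\mathbb R^n:\ r+|z|=1\}.$$
Extend each $f\in C(W)$ to be positively homogeneous of degree one in $(r,z)$. For $u\in U$, define a measure $M_t^u$ on the compact space $W$ by
$$\int_Wf\,dM_t^u=t^{-2}\int_Xf\bigl(\pi(x),\,t,\,A_t^{T}a(x)\bigr)\,u(x)\,d\mu(x),$$
and write $M_t$ when $u\equiv1$. By the Radon–Nikodym theorem, every measure $0\le\sigma\le M_t$ has the form $M_t^u$.

For a finite measure $\sigma\ge0$ on $W$, let $\nu_\sigma$ be the $Y$-marginal of $r\sigma$, and let $b(\sigma)=\int z\,d\sigma$. For $\sigma=M_t^u$ we have
$$\nu_\sigma(Y)=\|u\|/t,\qquad b(\sigma)+A_t^Tq(\nu_\sigma)=t^{-2}A_t^TQ(u). \tag{2}$$

DEFINITION 3. *A tangent $T=(A,(p_i),M)$ is a limit along a sequence $t_k\to0$ in the following sense. First, $A_{t_k}\to A$ and $p_{i,t_k}\to p_i$. Second, there is a closed set $N\subset W$ such that $M_{t_k}(O)\to\infty$ for every open $O$ meeting $N$, while $M_{t_k}$ converges vaguely to a Radon measure on $W\setminus N$. The measure $M$ is this limit, extended by giving infinite mass to every point of $N$.*

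Let $\mathcal S_T$ denote the set of finite measures $\sigma$ on $W$ with $0\le\sigma\le M$. It is convex and weakly closed. We recall that weak convergence of finite positive measures on a compact metric space is metrizable.

LEMMA 3. *Every sequence $t_k\to0$ has a subsequence that generates a tangent $T$. Along such a subsequence:*

(i) *every weak limit point of measures $0\le\sigma_k\le M_{t_k}$ lies in $\mathcal S_T$;*

(ii) *every $\sigma\in\mathcal S_T$ is the weak limit of measures $0\le\sigma_k\le M_{t_k}$;*

(iii) $\sup_{\sigma\in\mathcal S_T}\int f\,d\sigma=\int f_+\,dM\le\liminf_k\int f_+\,dM_{t_k}$ *for $f\in C(W)$.*

PROOF. Pass to a subsequence along which the matrices and the normalized rows converge, and $M_{t_k}(O)$ converges in $[0,\infty]$ for each $O$ in a countable base. Let $W\setminus N$ be the union of the basic sets with a finite limit. The measures are locally bounded there, so a further subsequence converges vaguely on $W\setminus N$.

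Part (i) follows by testing with nonnegative functions in $C_c(W\setminus N)$.

For (ii), the set of such limits is weakly closed, by a diagonal argument. So it suffices to treat the dense family $\sigma=gM+\sum_jc_j\delta_{w_j}$. Here $g\in C_c(W\setminus N)$, $0\le g\le1$, $c_j\geq0$, and the $w_j$ are finitely many distinct points of $N$. Take disjoint open balls $O_j$ about the $w_j$ that miss the support of $g$. For large $k$,
$$gM_{t_k}+\sum_j\frac{c_j}{M_{t_k}(O_j)}\,M_{t_k}\big|_{O_j}\le M_{t_k}.$$
Letting the radii tend to zero slowly gives the required sequence.

In (iii), both sides of the equality are infinite if $f>0$ at some point of $N$. Otherwise restrict $M$ to compact sets exhausting $\{f>0\}$. The inequality follows from (ii). *Q.E.D.*

LEMMA 4. *For each coordinate $j$, $\int(z_j+cr)_-\,dM\le c$. If $0\le\sigma\le M_t$ or $\sigma\in\mathcal S_T$, then*
$$\sigma(W)\le(1+2nc)\,\nu_\sigma(Y)+\mathbf 1\cdot b(\sigma)+2nc. \tag{3}$$

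PROOF. If $\lambda$ is column $j$ of $A_t$, then $\int(z_j+cr)_-\,dM_t=t^{-2}\int(a_\lambda+ct)_-\,d\mu\le c$. Lemma 3(iii) transfers this bound to $M$. Now integrate $1=r+|z|$ against $\sigma$, using $|z_j|\le z_j+2cr+2(z_j+cr)_-$. *Q.E.D.*

## 3. Multiplier rules of second order

The first rule does not use (C). Put $\bar K=\max_i|K_i|$ and
$$w_t(x)=\inf_{R\ge0\text{ rational}}\Bigl\{Rt+\int_X(\bar K(x,x')-R)_+\,d\mu(x')\Bigr\}.$$
Then $\|w_t\|\to0$ as $t\to0$, and $\int\bar K(x,x')v(x')\,d\mu(x')\le w_t(x)$ whenever $v\in U$ and $\|v\|\le t$. Let $[b]_\ell=\max(-\ell,\min(b,\ell))$ denote truncation at level $\ell$.

THEOREM 1 (Integrable Second Derivatives). *Let $\gamma\in\mathbb R$, $\delta>0$ and $\ell_t=2w_t+\omega(t)+3|\gamma|t$. The following are equivalent.*

(a) $\max_iQ_i(u)\ge\gamma\|u\|^2$ *for all $u\in U$ with $\|u\|\le\delta$.*

(b) *For every $u\in U$ with $0<t=\|u\|\le\delta$ there is $\lambda\in\Delta$ such that*
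$$\bigl\langle[a_\lambda]_{\ell_t},u\bigr\rangle+K_\lambda(u,u)\ \ge\ \gamma t^2+\int_X(a_\lambda+\ell_t)_-\,d\mu. \tag{4}$$

*Hence $\kappa$ is the supremum of the $\gamma$ for which* (b) *holds with some $\delta$. At a local minimum,* (b) *holds for each $\gamma<0$ with some $\delta$. If it holds for some $\gamma>0$ and $\delta>0$, then $\Omega^*$ has quadratic growth.*

PROOF. Since $[b]_\ell\le b+(b+\ell)_-$ and $0\le u\le 1$, inequality (4) implies
$$\lambda\cdot Q(u)\ge\gamma t^2. \tag{5}$$
So (b) implies (a).

Assume (a), fix $u$ as in (b), and put $\tilde K_i=K_i-\gamma$. Let $v\in U$ be arbitrary, and set $\alpha=\min(1,t/\|v\|)$, with $\alpha=1$ if $v=0$. Applying (a) to $\alpha v$ and dividing by $\alpha$, we find an index $i$ with $\langle a_i,v\rangle+\tilde K_i(v,\alpha v)\ge0$. Now
$$\tilde K_i(v,\alpha v)-\tilde K_i(u,u)=\tilde K_i(v-u,\alpha v)+\alpha\tilde K_i(u,v-u)-(1-\alpha)\tilde K_i(u,u).$$
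Each of the first two terms on the right is at most $\langle w_t+|\gamma|t,|v-u|\rangle$. Since $(1-\alpha)t\le\|v-u\|$, the third is at most $(\omega(t)+|\gamma|t)\|v-u\|$. Therefore the convex functions
$$\Psi_i(v)=\langle a_i,v\rangle+\tilde K_i(u,u)+\langle\ell_t,|v-u|\rangle$$
satisfy $\max_i\Psi_i\ge0$ on the whole of $U$.

Separate the origin from the open convex set of vectors that strictly dominate $(\Psi_i(v))_i$ for some $v\in U$. This gives $\lambda\in\Delta$ with $\sum\lambda_i\Psi_i\ge0$ on $U$. Take $v=0$ where $a_\lambda>\ell_t$, $v=1$ where $a_\lambda<-\ell_t$, and $v=u$ elsewhere. Then
$$a_\lambda v+\ell_t|v-u|=[a_\lambda]_{\ell_t}u-(a_\lambda+\ell_t)_-,$$
and (4) follows. The last assertions follow from Lemmas 1 and 2. *Q.E.D.*

COROLLARY 1. *Suppose $\kappa>-\infty$.*

(i) *The set $\Lambda$ is not empty. If $h\ge0$ is bounded, $\|h\|=1$ and $\langle a_i,h\rangle\le0$ for all $i\in I$, then $\max_{\lambda\in\Lambda}K_\lambda(h,h)\ge\kappa$.*

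(ii) *Suppose the $K_i$ are bounded and $\gamma<\kappa$. There is a constant $C$ such that, for all small $t$ and all $u\in U$ with $0<\|u\|\le2t$, some $\lambda\in\Delta\cap CD_t$ satisfies $\lambda\cdot Q(u)\ge\gamma\|u\|^2$.*

PROOF. Let $\gamma<\kappa$. The multipliers in (4) satisfy $\int(a_\lambda)_-\,d\mu\le2\|\ell_t\|+t\omega(t)+|\gamma|t^2\to0$. So their limit points lie in $\Lambda$. For $u=th$, (5) gives $K_\lambda(h,h)\ge\gamma$. This proves (i).

If $\bar K\le B$, then $\ell_t\le3(B+|\gamma|)t$. So (4) gives $\int(a_\lambda+C_0\|u\|)_-\,d\mu\le C_0\|u\|^2$ with $C_0=1+4(B+|\gamma|)$. Together with (5), this proves (ii) with $C=4C_0$. *Q.E.D.*

REMARK. Corollary 1(i) replaces Theorem 3 of [4], which is false as printed. That theorem asserts $D^2L(h,h)\ge0$, with $h=\chi_\Omega-\chi_{\Omega^*}$ and $L=F+\sum\lambda_jG_j$, for every feasible $\Omega$ such that $\langle DL,h\rangle=0$, all $\lambda_jG_j(\Omega)=0$, and $\langle DG_j,h\rangle<0$ for the active constraints. Take $X=[0,4]$, $\Omega^*=[0,2]$, $v=\mu(\Omega)-2$, $F=-v-2v^2$ and $G_1=v+v^2$. Then $\Omega^*$ is a local minimum, $\lambda_1=1$ and $L=-v^2$. The set $\Omega=[0,1]$ meets all the requirements, but $D^2L(h,h)=-1$.

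We now pass to the limit $t\to0$. For a tangent $T$, define its set of multipliers by
$$\Theta_T=\{\theta\in\mathbb R^n:\ p_i\cdot\theta\ge0\text{ for all }i,\ \ A\theta\in\Lambda\}.$$
For a probability measure $\nu$ on $Y$, which plays the part of a direction, define the *curvature*
$$\mathcal C_T(\theta,\nu)=\sup_{\psi\in C(Y)}\Bigl\{\int_Y\psi\,d\nu-\int_W\bigl(r\psi(y)-\theta\cdot z\bigr)_+\,dM\Bigr\}$$
and put
$$V_T(\nu)=\sup_{\theta\in\Theta_T}\bigl\{A\theta\cdot q(\nu)+\mathcal C_T(\theta,\nu)\bigr\}.$$
The term $A\theta\cdot q(\nu)$ is the second derivative, in the direction $\nu$, of the Lagrangian with multiplier $A\theta$. The curvature is built from the first derivatives alone.

THEOREM 2 (Necessary and Sufficient Conditions). *Assume* (C) *and fix any frame. If $\Lambda=\emptyset$, then $\kappa=-\infty$. Otherwise*
$$\kappa=\min_{T,\,\nu}V_T(\nu), \tag{6}$$
*where $T$ ranges over the tangents and $\nu$ over the probability measures on $Y$. In particular:*

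(i) *if $\Omega^*$ is a local minimum, then $\Lambda\ne\emptyset$ and $V_T(\nu)\ge0$ for all $T$ and $\nu$;*

(ii) *if $\Lambda\ne\emptyset$ and $V_T(\nu)>0$ for all $T$ and $\nu$, then $\Omega^*$ has quadratic growth;*

(iii) *if $\Omega^*$ is regular, the condition in* (ii) *is also necessary for quadratic growth.*

PROOF. The first assertion is in Corollary 1, and (i)–(iii) follow from (6) and Lemma 2. So let $\Lambda\ne\emptyset$. Since the kernels are bounded, $\kappa>-\infty$. Step 1 finds a pair with $V_T(\nu)\le\kappa$. Steps 2–4 show that $V_T(\nu)>\gamma$ for every pair and every $\gamma<\kappa$.

*Step 1.* We may assume that $\kappa$ is finite. Choose $u_k\in U$ with $t_k=\|u_k\|\to0$ and $\gamma_k=t_k^{-2}\max_iQ_i(u_k)\to\kappa$. By Lemma 3 we may assume that $(t_k)$ generates a tangent $T$. Put $\sigma_k=M_{t_k}^{u_k}$. By (2), $\nu_{\sigma_k}$ is a probability measure, and there are $\eta_{i,k}\ge0$ with
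$$b(\sigma_k)+\sum_i\eta_{i,k}\,p_{i,t_k}=A_{t_k}^T\bigl(\gamma_k\mathbf 1-q(\nu_{\sigma_k})\bigr).$$
The right side is bounded. Add the coordinates and use (3) and $\mathbf 1\cdot p_{i,t_k}=1$. This shows that $\sigma_k(W)+\sum_i\eta_{i,k}$ is bounded.

Along a subsequence we therefore obtain $\sigma\in\mathcal S_T$ and $\eta_i\ge0$ such that $\nu=\nu_\sigma$ is a probability measure and
$$b(\sigma)+\sum_i\eta_ip_i=A^T(\kappa\mathbf 1-q(\nu)).$$
For $\theta\in\Theta_T$ this gives $\theta\cdot b(\sigma)+A\theta\cdot q(\nu)\le\kappa$. For every $\psi\in C(Y)$,
$$\int\psi\,d\nu-\int(r\psi-\theta\cdot z)_+\,dM\le\int\psi\,d\nu-\int(r\psi-\theta\cdot z)\,d\sigma=\theta\cdot b(\sigma).$$
Hence $V_T(\nu)\le\kappa$.

*Step 2.* Now fix any tangent $T$, generated by $(t_k)$, any probability measure $\nu$, and any $\gamma<\kappa$. Consider the convex set
$$\mathcal R=\Bigl\{\Bigl(\nu_\sigma,\ b(\sigma)+\sum_i\eta_ip_i\Bigr):\ \sigma\in\mathcal S_T,\ \eta_i\ge0\Bigr\}\subset C(Y)^*\times\mathbb R^n.$$
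It is $w^*$-closed. Indeed, its first components lie in the closed metrizable cone of positive measures, and along a convergent sequence in $\mathcal R$, (3) bounds $\sigma(W)+\sum\eta_i$. We claim that
$$\bigl(\nu,\ A^T(\gamma\mathbf 1-q(\nu))\bigr)\notin\mathcal R. \tag{7}$$

Suppose instead that this point is represented by $\sigma$ and $(\eta_i)$. By Lemma 3(ii) there are $u_k\in U$ with $M_{t_k}^{u_k}\to\sigma$. By (2), $\|u_k\|/t_k\to1$. Choose $\gamma'\in(\gamma,\kappa)$. For large $k$, Corollary 1(ii) gives $\lambda_k\in\Delta\cap CD_{t_k}$ with $\lambda_k\cdot Q(u_k)\ge\gamma'\|u_k\|^2$.

By Definition 2, $\lambda_k=A_{t_k}\theta_k$ with $\theta_k$ *bounded*. Also $p_{i,t_k}\cdot\theta_k\ge0$, because $\lambda_k\ge0$. A limit point $\theta$ thus satisfies $A\theta\in\Delta$ and $p_i\cdot\theta\ge0$. Using (2), we obtain
$$\gamma'\le\theta\cdot\bigl(b(\sigma)+A^Tq(\nu)\bigr)=\gamma-\sum_i\eta_i\,p_i\cdot\theta\le\gamma.$$
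This contradiction proves (7).

*Step 3.* By (7) and the Hahn–Banach theorem, there are $\psi\in C(Y)$ and $\theta\in\mathbb R^n$ with
$$\sup_{(\nu',b')\in\mathcal R}\Bigl\{\int\psi\,d\nu'-\theta\cdot b'\Bigr\}<\int\psi\,d\nu-A\theta\cdot(\gamma\mathbf 1-q(\nu)).$$
The supremum is finite, so $p_i\cdot\theta\ge0$ for all $i$. By Lemma 3(iii) it equals $\int(r\psi-\theta\cdot z)_+\,dM$. Thus
$$A\theta\cdot q(\nu)+\int\psi\,d\nu-\int(r\psi-\theta\cdot z)_+\,dM>\gamma\,\mathbf 1\cdot A\theta. \tag{8}$$

*Step 4.* It remains to arrange that $A\theta\in\Lambda$. Replace $(\psi,\theta)$ by $(\psi-\varepsilon nc,\ \theta+\varepsilon\mathbf 1)$. By Lemma 4, the last integral in (8) increases by at most $\varepsilon nc$. So (8) persists for small $\varepsilon>0$, and now $p_i\cdot\theta>0$ for all $i$.

Row $i$ of $A$ is a nonnegative multiple of $p_i$. Moreover $A\ne0$, because $\emptyset\ne\Lambda\subset A_t[-c,c]^n$ for all small $t$. Hence $A\theta$ is nonnegative and nonzero. Since (8) is positively homogeneous in $(\psi,\theta)$, we may assume $A\theta\in\Delta$.

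Finally, let $B\in\mathscr A$ and $R>0$. For large $k$ the function $u_k=Rt_k^2\chi_B$ lies in $U$. With $f=r\psi-\theta\cdot z$, Lemma 3(i), (iii) and dominated convergence give
$$-R\int_Ba_{A\theta}\,d\mu=\lim_k\int f\,dM_{t_k}^{u_k}\le\int f_+\,dM<\infty.$$
(The measures $M_{t_k}^{u_k}$ have bounded mass, so they have a limit point.) As $R$ and $B$ are arbitrary, $a_{A\theta}\ge0$ a.e. Hence $\theta\in\Theta_T$, and (8) gives $V_T(\nu)>\gamma$. *Q.E.D.*

REMARKS. (i) By Lemma 2(iii), no condition that involves only the values and the first two derivatives at $\Omega^*$ can decide the remaining case $\kappa=0$.

(ii) If no constraint is active and $a_0\ge0$, one can take $A_t=1$. The tangents are then limits of the suitably weighted distributions of $(\pi,a_0/t)$ under $\mu/t$. The set $N$ absorbs any failure of the structural assumption, including the case where $a_0$ vanishes on a set of positive measure.

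(iii) At a regular point, the hypothesis of Theorem 5 of [4] implies quadratic growth, and hence $\kappa>0$. The converse fails, as the next example shows.

## 4. Evaluation of the conditions

The following example shows that the part of $\theta$ lost in passing to $A\theta$ can decide optimality.

EXAMPLE. Let $X=[-1,1]$ with Lebesgue measure, $\Omega^*=\emptyset$, $\beta\ge0$, $c_0>0$, and
$$F(\Omega)=\int_\Omega|x|\,dx-c_0\,\mu(\Omega\cap[0,1])^2,\qquad G_1(\Omega)=\int_\Omega a_1\,dx,\qquad a_1(x)=\beta\sqrt{x_+}-\sqrt{x_-}.$$
For every $\beta$, the point $\Omega^*$ is regular, $\Lambda=\{(1,0)\}$, and the Lagrangian is $F$. The measures that are critical to first order are, for every $\beta$, those carried by $x=0$. Nevertheless the answer depends on $\beta$. *With $c^*=\frac12(1+\beta^{4/3})$, there is quadratic growth if $c_0<c^*$, and $\Omega^*$ is not a local minimum if $c_0>c^*$.*

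The second claim holds because $[-\beta^{2/3}t,t]$ is feasible and has $F=(c^*-c_0)t^2$.

For the first, take $Y=\{+,-\}$ and let $\pi$ be the sign. Integration over $[-t,0]$ shows that $\lambda_1\le4\sqrt t$ on $D_t$. Also $|x|+\sqrt t\,a_1\ge-t/4$. So the columns $(1,0)$ and $(1,\sqrt t)$ form a frame. For every tangent and every $\eta\ge0$, the vector $\theta=(1-\eta,\eta)$ lies in $\Theta_T$, and $A\theta=(1,0)$. Lemma 3(iii) and the substitution $x=t\xi$ give
$$\int(r\psi-\theta\cdot z)_+\,dM\le\int_{\mathbb R}\bigl(\psi(\operatorname{sgn}\xi)-|\xi|-\eta a_1(\xi)\bigr)_+\,d\xi.$$
Let $v=\nu(\{+\})$. If $v>0$, choose $\eta=\beta^{1/3}\sqrt v$, $\psi(+)=v+\eta\beta\sqrt v$ and $\psi(-)=0$. Then
$$\mathcal C_T(\theta,\nu)\ge\tfrac12v^2+\tfrac23\eta\beta v^{3/2}-\tfrac16\eta^4=c^*v^2,$$
so $V_T(\nu)\ge(c^*-c_0)v^2>0$. If $v=0$, the choice $\eta=\psi(+)=0$, $\psi(-)=1$ gives $V_T(\nu)\ge\frac12$. Theorem 2(ii) now applies.

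For subanalytic data a single tangent suffices, however degenerate the zeros of the derivatives are. We use the following published facts. An everywhere convergent parameter integral of a globally subanalytic function is a polynomial in globally subanalytic functions and their logarithms [6]. It is therefore definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [8]. In this structure definable choice holds, and a definable real function of $t$ has a limit in $[-\infty,\infty]$ as $t\to0+$.

THEOREM 3 (Subanalytic Data). *Let $X\subset\mathbb R^d$ be compact, with Lebesgue measure. Suppose that $X$, $\Omega^*$ and the $DG_i$ are globally subanalytic and that the $D^2G_i$ are continuous. Take $Y=X\times\{-1,1\}$. Then some frame has exactly one tangent $T$. Moreover, $\kappa>0$ if and only if there are finitely many pairs $(\theta,\psi)\in\Theta_T\times C(Y)$ such that every probability measure $\nu$ on $Y$ satisfies* (8), *with $\gamma=0$, for one of them.*

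PROOF. The family $D_t$ is definable. By definable choice, so is some frame of maximal determinant. Hence $A_t$ and $p_{i,t}$ converge as $t\to0$.

For a polynomial $P$ on $W$, the number $\int P_+\,dM_t$ arises by substituting $A_t$ into a subanalytic parameter integral. It therefore has a limit $L(P)\in[0,\infty]$. For any tangent, the Stone–Weierstrass theorem shows that $w\notin N$ exactly when $L(P)<\infty$ for some $P$ with $P(w)>0$. Further, each nonnegative $f\in C_c(W\setminus N)$ is a uniform limit of functions $P_+$ supported in the support of $f$. So $L$ determines both $N$ and $M$.

The last assertion follows from (6), because (8) is an open condition on $\nu$ and the set of probability measures on $Y$ is compact. *Q.E.D.*

Finally, we evaluate $\kappa$ when one multiplier has a regular switching surface. Ordinary multipliers then suffice, still without a constraint qualification. Unbounded kernels can also be admitted, including the Newtonian and, in the plane, the logarithmic kernel. The case of no constraints and a continuous kernel corresponds to the surface formula of [5]. The case of no constraints and an elliptic kernel may overlap with [17], which I know only by its title.

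Write $\varphi_\lambda=\sum\lambda_iDG_i$ and $H_\lambda=\sum\lambda_iD^2G_i$.

THEOREM 4 (Regular Switching Surface). *Let $X\subset\mathbb R^d$ be compact, with Lebesgue measure, and let the $DG_i$ be continuous on $X$ and $C^1$ in its interior. Suppose that for some $\lambda^0\in\Lambda$ the set $\Sigma=\{\varphi_{\lambda^0}=0\}$ is nonempty and lies in the interior of $X$, and that $\nabla\varphi_{\lambda^0}\ne0$ on $\Sigma$. Suppose that each $D^2G_i$ is either continuous, or continuous off the diagonal and $O(|x-x'|^{-\alpha})$ with $0\le\alpha<d-1$. Then*
$$\kappa=\min_{g_1,g_2}\ \max_{\lambda\in\Lambda}\Bigl\{\frac12\int_\Sigma\partial_\perp\varphi_\lambda\,(g_1^2+g_2^2)\,dS+\iint_{\Sigma\times\Sigma}H_\lambda(y,y')g(y)g(y')\,dS\,dS\Bigr\}. \tag{9}$$
*Here $\partial_\perp$ is the derivative along $\mathbf n=\nabla\varphi_{\lambda^0}/|\nabla\varphi_{\lambda^0}|$ (with the Euclidean norm), and $g=g_1-g_2$. The minimum is over nonnegative $g_1,g_2\in L_2(\Sigma)$ with $\int_\Sigma(g_1+g_2)\,dS=1$ and $\int_\Sigma DG_i\,g\,dS\le0$ for all $i\in I$.*

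PROOF. Denote the expression in braces by $J_\lambda(g_1,g_2)$ and the corresponding infimum by $J$. Pairs with $g_1=g_2$ constant show that $J<\infty$.

Choose a smooth vector field transversal to $\Sigma$, and divide it on $\Sigma$ by its normal component to obtain $e$. Then $x=y+\tau e(y)$, with $y\in\Sigma$ and $\tau$ small, parametrizes a neighbourhood of $\Sigma$. In these coordinates $dx=(1+o(1))\,dS\,d\tau$ as $\tau\to0$, and $s=\operatorname{sgn}\tau$ a.e.

Let $Z=\{\lambda\in\mathbb R^n:\varphi_\lambda=0\text{ on }\Sigma\}$. Then $\Lambda\subset Z$, and $\partial_\perp\varphi_\lambda\ge0$ for $\lambda\in\Lambda$. Uniformly for bounded $\lambda\in Z$,
$$a_\lambda(y+\tau e(y))=|\tau|\bigl(\partial_\perp\varphi_\lambda(y)+o(1)\bigr). \tag{10}$$
Also $a_{\lambda^0}$ is at least a positive multiple of $\operatorname{dist}(\cdot,\Sigma)$. In Steps 1 and 2 the kernels are assumed continuous.

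*Step 1: $\kappa\le J$.* Let $\gamma<\kappa$ and let $(g_1,g_2)$ be admissible. Take continuous $g_1',g_2'\ge0$ of total integral one, put $g'=g_1'-g_2'$, and let $E_t=\{-tg_2'(y)<\tau<tg_1'(y)\}$. Then $\mu(E_t)/t\to1$. Corollary 1(ii) gives $\lambda_t\in\Delta\cap CD_t$ with $\lambda_t\cdot Q(\chi_{E_t})\ge\gamma\mu(E_t)^2$, where $C$ does not depend on $g_1',g_2'$.

For each $y$, on one half of the interval $|\tau|<t$ we have $a_{\lambda_t}\le-|\varphi_{\lambda_t}(y)|+O(t)$. The inequality $\int(a_{\lambda_t}+Ct)_-\,d\mu\le Ct^2$ therefore gives $\int_\Sigma|\varphi_{\lambda_t}|\,dS=O(t)$. This integral is a norm on $\mathbb R^n/Z$. So $\lambda_t=\bar\lambda_t+t\zeta_t$ with $\bar\lambda_t\in Z$ and $|\zeta_t|\le C'$, where $C'$ is again independent of $g_1',g_2'$.

Along a sequence, $\lambda_t\to\lambda\in\Lambda$ and $\zeta_t\to\zeta$. By (10),
$$\gamma\le J_\lambda(g_1',g_2')+\int_\Sigma\varphi_\zeta\,g'\,dS.$$
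Since $\lambda_t\ge0$, admissibility gives $\int_\Sigma\varphi_{\zeta_t}g\,dS=t^{-1}\int_\Sigma\varphi_{\lambda_t}g\,dS\le0$. Hence the last integral in the display is at most a fixed multiple of $\|g'-g\|_{L_1(\Sigma)}$. Letting $g_j'\to g_j$ in $L_2(\Sigma)$, we get $\gamma\le\max_{\Lambda}J_\lambda(g_1,g_2)$.

*Step 2: $J\le\kappa$.* By Step 1 and boundedness of the kernels, $\kappa$ is finite. Take $u_k\in U$ with $t_k=\|u_k\|\to0$ and $t_k^{-2}\max_iQ_i(u_k)\to\kappa$. Then $\langle a_{\lambda^0},u_k\rangle=O(t_k^2)$. So the mass of $u_k$ outside the strip $|\tau|<\sqrt{t_k}$ is $o(t_k)$. Put
$$g_{1,k}(y)=t_k^{-1}\int_0^{\sqrt{t_k}}u_k(y+\tau e(y))\,d\tau,$$
and define $g_{2,k}$ in the same way with $-\tau$. Since $0\le u_k\le1$, we have $\int_0^{\sqrt{t_k}}\tau u_k\,d\tau\ge\frac12t_k^2g_{1,k}^2$, and likewise on the other side. By (10), for each $\lambda\in\Lambda$,
$$t_k^{-2}\langle a_\lambda,u_k\rangle\ge\frac12\int_\Sigma\partial_\perp\varphi_\lambda\,(g_{1,k}^2+g_{2,k}^2)\,dS-o(1).$$
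Taking $\lambda=\lambda^0$ shows that the $g_{j,k}$ are bounded in $L_2(\Sigma)$. Let $g_1,g_2$ be weak limits along a subsequence. Their total integral is one, and $t_k^{-1}su_k\,dx\to g\,dS$ weakly. Since $\langle a_i,u_k\rangle\le O(t_k^2)$, the pair is admissible. Lower semicontinuity gives $J_\lambda(g_1,g_2)\le\kappa$ for every $\lambda\in\Lambda$.

*Step 3: singular kernels.* Multiply each singular kernel by a continuous cut-off in $|x-x'|$, with values in $[0,1]$, that vanishes near the diagonal and equals one for $|x-x'|\ge\varepsilon$. Denote the resulting quantities by $Q_i^\varepsilon$, $\kappa^\varepsilon$ and $J^\varepsilon$. Then $\kappa^\varepsilon=J^\varepsilon\le\Gamma$, with $\Gamma$ independent of $\varepsilon$, as one sees by taking $g_1=g_2$. The change in the kernels is dominated by $R_\varepsilon=C|x-x'|^{-\alpha}\chi_{\{|x-x'|\le\varepsilon\}}$.

Let $\delta=\operatorname{dist}(\cdot,\Sigma)$. A ball of radius $\varrho$ meets $\{\delta\le\tau\}$ in volume at most $C\tau\varrho^{d-1}$, and meets $\Sigma$ in area at most $C\varrho^{d-1}$. By symmetry and summation over dyadic annuli, for $u\in U$,
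$$R_\varepsilon(u,u)\le2\int u(x)\int_{\delta(x')\le\delta(x)}R_\varepsilon(x,x')\,dx'\,dx\le C\varepsilon^{d-1-\alpha}\langle a_{\lambda^0},u\rangle.$$
By Schur's test, $R_\varepsilon$ has norm at most $C\varepsilon^{d-1-\alpha}$ on $L_2(\Sigma)$.

Using the first estimate with one fixed small value of $\varepsilon$, we see that the original and all the cut-off quadratic terms are bounded in absolute value by $C\|u\|^2+\frac12\langle a_{\lambda^0},u\rangle$. So if either $\max_iQ_i(u)$ or $\max_iQ_i^\varepsilon(u)$ is at most $(\Gamma+1)\|u\|^2$, then $\langle a_{\lambda^0},u\rangle\le C\|u\|^2$. For such $u$,
$$|Q_i(u)-Q_i^\varepsilon(u)|\le C\varepsilon^{d-1-\alpha}\|u\|^2.$$
Thus $\kappa^\varepsilon\to\kappa$.

In the same way, the estimate on $L_2(\Sigma)$ shows that admissible pairs with value at most $\Gamma+1$ are bounded in $L_2(\Sigma)$, uniformly in $\varepsilon$. Hence $J^\varepsilon\to J$, and $\kappa=J$. Finally, the operators with kernels $H_\lambda$ are norm limits of compact operators on $L_2(\Sigma)$. So $\max_\Lambda J_\lambda$ is weakly sequentially lower semicontinuous, and the infimum is attained. *Q.E.D.*

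## References

[1] E. Casas, D. Wachsmuth and G. Wachsmuth, "Sufficient second-order conditions for bang-bang control problems", *SIAM J. Control Optim.* 55 (2017), 3066–3090.

[2] E. Casas, D. Wachsmuth and G. Wachsmuth, "Second-order analysis and numerical approximation for bang-bang bilinear control problems", *SIAM J. Control Optim.* 56 (2018), 4203–4227.

[3] A. Chambolle, I. Mazari-Fouquer and Y. Privat, "Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems", arXiv:2306.14577.

[4] J. H. Chou, W.-S. Hsia and T.-Y. Lee, "Second order optimality conditions for mathematical programming with set functions", *J. Austral. Math. Soc. Ser. B* 26 (1985), 284–292.

[5] C. Christof and G. Wachsmuth, "No-gap second-order conditions via a directional curvature functional", *SIAM J. Optim.* 28 (2018), 2097–2130.

[6] G. Comte, J.-M. Lion and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques", *Illinois J. Math.* 44 (2000), 884–888.

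[7] R. J. DiPerna and A. J. Majda, "Oscillations and concentrations in weak solutions of the incompressible fluid equations", *Comm. Math. Phys.* 108 (1987), 667–689.

[8] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", *Israel J. Math.* 85 (1994), 19–56.

[9] M. G. Hahn and M. J. Klass, "Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal", *Ann. Probab.* 8 (1980), 262–280.

[10] A. D. Ioffe, "Necessary and sufficient conditions for a local minimum. 2: Conditions of Levitin–Miljutin–Osmolovskii type", *SIAM J. Control Optim.* 17 (1979), 251–265.

[11] E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii, "Conditions of high order for a local minimum in problems with constraints", *Russian Math. Surveys* 33:6 (1978), 97–168.

[12] M. Marcus and L. Véron, "Initial trace of positive solutions of some nonlinear parabolic equations", *Comm. Partial Differential Equations* 24 (1999), 1445–1499.

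[13] R. J. T. Morris, "Optimal constrained selection of a measurable subset", *J. Math. Anal. Appl.* 70 (1979), 546–562.

[14] N. P. Osmolovskii and H. Maurer, *Applications to regular and bang-bang control* (SIAM, Philadelphia, 2012).

[15] D. Wachsmuth and G. Wachsmuth, "Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$", arXiv:2111.10238.

[16] G. Wachsmuth, "No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints", arXiv:1902.07750.

[17] Wachsmuth, "Second-order conditions for bang-bang control of elliptic equations in arbitrary dimensions", as cited by F. Fuica and N. Jork, arXiv:2608.14525.

[18] G. Wachsmuth and D. Walter, "No-gap second-order conditions for minimization problems in spaces of measures", arXiv:2403.12001.
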